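# On the Reliability of an Inner-Product Test for Hybrid Steepest-Descent Methods with Variable Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be $\eta$-strongly monotone and $\kappa$-Lipschitzian on a real Hilbert space $H$, let $T$ be nonexpansive with a fixed point, and let $u_{n+1}=Tu_n-\alpha_{n+1}F(Tu_n)$. Zeng, Wong and Yao proved convergence to the solution of the variational inequality over $\operatorname{Fix}(T)$ without requiring the steps to vanish. They used a ratio condition on the steps and the test
$$\limsup_{n\to\infty}\langle Tu_n-u_{n+1},Tu_n-u_n\rangle\le0 .$$
We ask for which $F$ the test alone guarantees convergence, for every $T$, when the steps are small but bounded away from zero. It does so if $F$ is a gradient. Conversely, if it does so for both $F\oplus\eta I$ and $F\oplus\kappa I$ on $H\oplus\mathbb R^7$, then $F$ is a gradient. If $F$ is affine and $\dim H\ge31$, it does so exactly when the linear part of $F$ is self-adjoint. This last equivalence fails in the plane. For gradients, a normalized test is necessary and sufficient for convergence with any finite family of nonexpansive mappings having a common fixed point and any nonsummable steps in $(0,1/\kappa]$. The criterion is applied to constrained generalized pseudoinverses.

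**Key Words:** Hybrid steepest-descent methods, variable parameters, convergence tests, gradient operators, nonexpansive mappings, constrained generalized pseudoinverses.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, and $F:H\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian on all of $H$. We write $z$ for the unique zero of $F$. We call $F$ a *gradient* if $F=\theta'$ for some differentiable $\theta:H\to\mathbb R$. If $T_1,\dots,T_N:H\to H$ are nonexpansive and $C=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$, then exactly one point $u^*\in C$ satisfies
$$\mathrm{VI}(F,C)\qquad \langle F(u^*),v-u^*\rangle\ge0\quad\text{for all }v\in C .$$

Yamada (Ref. 1) proposed to compute $u^*$ by the hybrid steepest-descent method
$$t_n=T_{[n+1]}u_n,\qquad u_{n+1}=t_n-\alpha_{n+1}F(t_n),\tag{1}$$
where $[n]\in\{1,\dots,N\}$ is the residue of $n$ modulo $N$. His theorems require

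(L1) $\alpha_n\to0$,

(L2) $\sum_n\alpha_n=\infty$,

and a bound on the variation of the steps. For $N\ge2$ they also require Bauschke's condition (Ref. 2) that the cyclic products of the $T_i$ have fixed point set $C$. Xu and Kim (Ref. 3) showed that the bound on the variation can be replaced by

(R) $\alpha_n/\alpha_{n+N}\to1$.

For suitable classes of strongly nonexpansive or strongly quasi-nonexpansive mappings, (L1) and (L2) suffice (Refs. 4, 5). For affine constraints, a different recursion admits constant steps (Ref. 6).

Zeng, Wong and Yao (Ref. 7) took $\alpha_n=\lambda_n\mu_n$, with $\lambda_n\in(0,1)$ and $\mu_n$ in a compact subset of $(0,2\eta/\kappa^2)$. They kept (L2), Bauschke's condition and an equivalent form of (R). They replaced (L1) by a test on the computed sequence. For one mapping $T$ the test is

(A) $\limsup_n\langle Tu_n-u_{n+1},Tu_n-u_n\rangle\le0$.

For several mappings, with $U_n=T_{[n+N]}\cdots T_{[n+1]}$, it is

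(B) $\limsup_n\langle U_nu_n-u_{n+N},U_nu_n-u_n\rangle\le0$.

Under (L1) both tests hold automatically, because the iterates are bounded. When the steps are bounded away from zero, however, $u_n\to u^*$ exactly if $F(u^*)=0$, and this is not known in advance. It is then natural to ask whether a run that passes the test must converge, even without (R).

**Definition 1.1.** The operator $F$ is *reliable* if there is $\bar\alpha>0$ with the following property. For $N=1$, every nonexpansive $T$ with a fixed point, every $u_0$, and all steps with $0<\inf\alpha_n\le\sup\alpha_n\le\bar\alpha$, condition (A) implies $u_n\to u^*$ in norm.

We show that reliability is governed by the existence of a potential. Every gradient is reliable (Theorem 3.1). Only gradients remain reliable when seven uncoupled variables are adjoined, in the sense of Theorem 3.2. In dimension at least 31, an affine operator is reliable only if it is a gradient (Theorem 3.3). The dimension matters: for small $\phi>0$, multiplication by $e^{i\phi}$ is reliable on $\mathbb C$ (Proposition 3.1), but not on $\mathbb C^{16}$.

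The positive result is proved for the normalized test

(A\*) $\limsup_n q_n\le0$, where $q_n=\langle F(t_n),t_n-u_n\rangle$.

For $N=1$ the inner product in (A) equals $\alpha_{n+1}q_n$. Hence (A) and (A\*) agree when the steps lie in a compact subset of $(0,\infty)$. For gradients and the steps specified in Theorem 3.1, (A\*) characterizes convergence for every $N$, without (L1), (R) or Bauschke's condition. Even under (L1), the gradient hypothesis cannot be replaced by closeness of $\kappa/\eta$ to $1$ (Theorem 3.4). The test (B), in contrast, can mislead on the real line (Remark 3.1).

Detecting potentials by cycles is a classical idea. It underlies Rockafellar's cyclic monotonicity (Ref. 8). It also underlies the closed curves on which a nonintegrable differential form has constant sign, which go back to Carathéodory and Ville (see Ref. 9). Such a curve is not enough here, since $e^{i\phi}I$ has many of them on $\mathbb C$. Our task is to build a curve that is traced by a single nonexpansive mapping and closed up by a descent step.

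## 2. Preliminaries

The first four lemmas are known.

**Lemma 2.1** (Ref. 10). Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\beta_n+\varepsilon_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup\beta_n\le0$ and $\sum|\varepsilon_n|<\infty$. Then $s_n\to0$.

**Lemma 2.2** (see Ref. 11). If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.

**Lemma 2.3** (see Ref. 11). If $F=\theta'$, then for all $x,y\in H$,
$$\tfrac\eta2\|y-x\|^2\le\theta(y)-\theta(x)-\langle Fx,y-x\rangle\le\tfrac\kappa2\|y-x\|^2$$
and $\|Fx-Fy\|^2\le\kappa\langle Fx-Fy,x-y\rangle$.

A mapping $S$ is *firmly nonexpansive* if $\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle$, or equivalently if $2S-I$ is nonexpansive.

**Lemma 2.4** (Kirszbraun–Valentine; see Ref. 11). A firmly nonexpansive mapping from a subset of $H$ into $H$ has a firmly nonexpansive extension to $H$.

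**Lemma 2.5.** Let $h_1,\dots,h_k\in H$ and $r_1,\dots,r_k>0$ satisfy $\sum\|h_i\|^2/r_i^2\le1$. Then there are $y_i\in\mathbb R^k$ such that the vectors $(h_i,y_i)\in H\oplus\mathbb R^k$ are mutually orthogonal and have norms $r_i$.

**Proof.** The Cauchy–Schwarz inequality gives $\|\sum\xi_ih_i\|^2\le\sum\xi_i^2r_i^2$ for all real $\xi_i$. Thus $(r_i^2\delta_{ij}-\langle h_i,h_j\rangle)$ is positive semidefinite, and so is the Gram matrix of some $y_1,\dots,y_k\in\mathbb R^k$. □

**Lemma 2.6.** Suppose that $F$ is not a gradient, and let $0<\alpha<1/\kappa$. Then there are a finite-dimensional subspace $E$ and points $x_1$ and $x_0=x_1-\alpha F(x_1)$ such that $P_EF(x_1)\ne0$ and

(V) the mapping $E\ni v\mapsto P_EF(x_0+v)$ is differentiable at $0$, with a nonsymmetric derivative.

**Proof.** A Lipschitzian field on a Euclidean ball is differentiable almost everywhere, by Rademacher's theorem. By mollification and Poincaré's lemma, it is a gradient exactly when its derivative is symmetric almost everywhere.

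The circulation of $F$ around some triangle is nonzero, since otherwise $\int_0^1\langle F(sx),x\rangle\,ds$ would be a potential. In the plane of this triangle, the tangential part of $F$ therefore has a nonsymmetric derivative on a set of positive measure. Let $\bar x\ne z$ be a density point of that set.

The mapping $I-\alpha F$ is a homeomorphism of $H$. Write $x^+=(I-\alpha F)^{-1}x$, and note that $F(\bar x^+)\ne0$. Let $E$ be spanned by $F(\bar x^+)$ and the directions of the plane. The field $P_EF$ on $\bar x+E$ is not a gradient on any neighborhood of $\bar x$. Hence points $x_0$ satisfying (V) exist arbitrarily near $\bar x$. If $x_0$ is near enough, then $x_1=x_0^+$ satisfies $P_EF(x_1)\ne0$. □

## 3. Reliability of the Test for Algorithms with Variable Parameters

We begin with gradients.

**Theorem 3.1.** Let $F=\theta'$, and let $T_1,\dots,T_N$ be nonexpansive with a common fixed point. Assume one of the following:

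(i) $0<\alpha_n\le1/\kappa$ and $\sum\alpha_n=\infty$;

(ii) $0<\inf\alpha_n\le\sup\alpha_n<2/\kappa$.

Then the sequence (1) converges in norm to $u^*$ if and only if (A\*) holds.

**Remark 3.1.** By case (ii), the ratio condition can be deleted from Theorem 3.1 of Ref. 7 when $F$ is a gradient and $\inf\lambda_n>0$. The corresponding deletion is not possible for (B). On $\mathbb R$, take $T_1x=T_2x=-x/2$ and $F(x)=x+21$. Let $\mu_n=1$, and let $\lambda_n$ repeat the values $1/20,\ 1/2,\ 3/26$. Starting from $u_0=2$, the iterates repeat the values $2,-2,-10$, whereas $u^*=0$. Bauschke's condition holds, and the inner products in (B) repeat the values $-63/4,\ -15/4,\ -15/4$.

**Proof of Theorem 3.1.** If $u_n\to u^*$, then $t_n\to u^*$ and $q_n\to0$. For the converse, assume (A\*) and put $\delta=1-\frac\kappa2\sup\alpha_n>0$. Note that $2\delta\eta\alpha_n\le1$.

*Step 1. The iterates are bounded.* By Lemma 2.3,
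$$\|(I-\alpha_nF)x-(I-\alpha_nF)y\|^2\le(1-2\delta\eta\alpha_n)\|x-y\|^2 .$$
Consequently,
$$\|u_{n+1}-u^*\|\le(1-\delta\eta\alpha_{n+1})\|u_n-u^*\|+\alpha_{n+1}\|F(u^*)\| .$$
By induction $\{u_n\}$ is bounded, and hence so is $\{\theta(u_n)\}$.

*Step 2. An energy inequality.* Lemma 2.3 gives
$$\theta(t_n)\le\theta(u_n)+q_n-\tfrac\eta2\|t_n-u_n\|^2,\qquad \theta(u_{n+1})\le\theta(t_n)-\delta\alpha_{n+1}\|F(t_n)\|^2 .\tag{2}$$
Put $D_n=\|t_n-u_n\|^2+\|u_{n+1}-t_n\|^2$. Since the steps are bounded, there is $\gamma>0$ such that
$$\theta(u_{n+1})+\gamma D_n\le\theta(u_n)+q_n .\tag{3}$$

*Step 3. We have $\liminf\theta(u_n)\ge\theta(u^*)$.* Let $\varepsilon_n=\sup_{k\ge n}\max\{q_k,0\}$, so that $\varepsilon_n\to0$. Choose positive integers $L_n\to\infty$ with $L_n\varepsilon_n\to0$. Sum (3) over $L_n$ consecutive blocks of length $N$, the first starting at $n$. One of these blocks, starting at $m_n$ say, has $\sum D_k=O(1/L_n)$.

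Every $T_i$ is used in that block, at a point within $o(1)$ of $u_{m_n}$. Hence $u_{m_n}-T_iu_{m_n}\to0$ for every $i$. By Lemma 2.2, all weak cluster points of $\{u_{m_n}\}$ lie in $C$. Since $\theta$ is weakly lower semicontinuous and $u^*$ minimizes it on $C$, we get $\liminf\theta(u_{m_n})\ge\theta(u^*)$. Finally, (3) gives $\theta(u_n)\ge\theta(u_{m_n})-NL_n\varepsilon_n$.

*Step 4. Convergence in case (i).* Write $\alpha=\alpha_{n+1}$. Here $\delta\ge1/2$, so Lemma 2.3 and (2) yield
$$\begin{aligned}\|u_{n+1}-u^*\|^2&\le(1-\eta\alpha)\|t_n-u^*\|^2+2\alpha\big(\theta(u^*)-\theta(t_n)\big)+\alpha^2\|F(t_n)\|^2\\&\le(1-\eta\alpha)\|u_n-u^*\|^2+2\alpha\big(\theta(u^*)-\theta(u_{n+1})\big).\end{aligned}$$
Step 3 and Lemma 2.1 give $u_n\to u^*$.

*Step 5. Convergence in case (ii).* Lemma 2.3 implies $\|Fx\|^2\ge2\eta(\theta(x)-\theta(z))$. With $\varrho=1-2\delta\eta\inf\alpha_n\in[0,1)$, the inequalities (2) give
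$$\theta(u_{n+1})-\theta(z)\le\varrho\big(\theta(u_n)-\theta(z)+q_n\big).$$
Thus $\theta(u_n)\to\theta(z)$, and so $u_n\to z$. By Step 3, $\theta(z)\ge\theta(u^*)$, which forces $z=u^*$. □

For the converse we use a finite obstruction. A *false cycle* for $F$ consists of $m$-periodic sequences $t_n\in H$ and $\alpha_n>0$, with $m\ge2$, such that the points $u_n=t_{n-1}-\alpha_nF(t_{n-1})$ satisfy
$$\langle F(t_k),t_k-u_k\rangle<0,\qquad\langle u_j-u_k,t_j-t_k\rangle>\|t_j-t_k\|^2\tag{4}$$
for all $k$ and all $j\not\equiv k\pmod m$.

**Lemma 3.1.** Suppose that $F$ has a false cycle with steps less than $\eta/\kappa^2$. Then there is a firmly nonexpansive strict contraction $T:H\to H$ such that, with these steps and any $u_0$, the sequence (1) satisfies (A) with strict inequality and does not converge, even weakly.

**Proof.** By (4), the $m$ points $u_k$ are distinct, and $u_k\mapsto(1+\nu)t_k$ is firmly nonexpansive for some $\nu>0$. Extend it to $S$ by Lemma 2.4, and put $T=S/(1+\nu)$. The cycle is then a nonconstant periodic orbit of (1) on which $q_n<0$. Each $I-\alpha_nF$ is nonexpansive, so every other orbit approaches this one geometrically. □

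Write $F\oplus cI$ for the operator $(x,y)\mapsto(Fx,cy)$ on $H\oplus\mathbb R^7$. For $c\in[\eta,\kappa]$, it is again $\eta$-strongly monotone and $\kappa$-Lipschitzian. The next two theorems are our main results.

**Theorem 3.2.** The following are equivalent:

(a) $F$ is a gradient;

(b) $F\oplus cI$ is reliable for every $c\in[\eta,\kappa]$;

(c) $F\oplus\eta I$ and $F\oplus\kappa I$ are reliable.

More precisely, suppose that $F$ is not a gradient and $0<\alpha<\eta/\kappa^2$. Then, for all $c\in[\eta,\kappa]$ with at most one exception, $F\oplus cI$ has a false cycle with steps at most $\alpha$.

**Theorem 3.3.** Let $31\le\dim H\le\infty$. Suppose that $F$ has a Gâteaux derivative at $z$ which is not self-adjoint. Then $F$ has false cycles with arbitrarily small steps. In particular, an affine $F$ on such a space is reliable if and only if its linear part is self-adjoint.

**Remark 3.2.** With $\mu_n=\eta/\kappa^2$, the divergent sequences supplied by these theorems and Lemma 3.1 satisfy every hypothesis of Theorem 3.1 of Ref. 7 except the ratio condition.

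**Remark 3.3.** Extra variables are needed in Theorem 3.2 whenever $\dim H\ge2$. Let $F(x)=\rho(x)x$, where $\rho(x)=1+\varepsilon\langle x,e\rangle/\|x\|$, $\rho(0)=1$ and $\|e\|=1$. For small $\varepsilon>0$ this operator is strongly monotone and Lipschitzian, and it is not a gradient. Its iteration is that of the identity operator with steps $\alpha_{n+1}\rho(t_n)$, and the solution $u^*$ is the same. So it is reliable by Theorem 3.1.

We shall obtain false cycles by sampling curves. An *$\alpha$-arc* for $F$ is a $C^\infty$ curve $X:[0,\pi]\to H$ such that, for some $\gamma>0$ and all $\sigma,\tau\in[0,\pi]$,
$$X(0)=X(\pi)-\alpha F(X(\pi)),\tag{5}$$
$$\langle F(X(\tau)),X'(\tau)\rangle<0,\tag{6}$$
$$\langle X'(\tau)-X'(\sigma),X(\tau)-X(\sigma)\rangle\le-\gamma(\tau-\sigma)^2 .\tag{7}$$

**Lemma 3.2.** If $F$ has an $\alpha$-arc, then it has a false cycle with steps at most $\alpha$.

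**Proof.** Put $h=\pi/m$ and $t_k=X((k+1)h)$ for $0\le k<m$. Let $\alpha_n=\alpha$ if $m$ divides $n$, and $\alpha_n=\beta$ otherwise.

First take $\beta=0$. By (5), $u_k=X(kh)$ for $0\le k<m$. As $h\to0$, the function $(X(\tau)-X(\tau-h))/h-X'(\tau)$ and its derivative tend to zero uniformly on $[h,\pi]$. Hence, for large $m$, (6) and (7) hold on $[h,\pi]$ with the difference quotient in place of $X'$ and $\gamma/2$ in place of $\gamma$. This gives (4). For fixed $m$, these finitely many strict inequalities persist for small $\beta\in(0,\alpha)$. □

**Lemma 3.3.** Let $\alpha,c>0$ and $x_0=x_1-\alpha F(x_1)$. Suppose that (V) holds for a finite-dimensional subspace $E$, and that
$$d:=P_E\big(F(x_0)-(1-c\alpha)F(x_1)\big)\ne0 .$$
Then $F\oplus cI$ has an $\alpha$-arc in $H\oplus\mathbb R^7$.

**Proof.** Write $\mathbb R^7=\mathbb R^5\oplus\mathbb C$, and put $G(x,y)=(Fx,cy)$ on $H\oplus\mathbb R^5$. In $H\oplus\mathbb R^5$ the arc will wind rapidly around a small loop, where the asymmetry in (V) makes (6) negative. In $\mathbb C$ it will follow a large spiral, which secures (7) and takes over (6) near the end.

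*Step 1. The spiral.* Put $\ell=\alpha c/(1+e^{-\pi})$ and
$$\zeta(\tau)=1-\ell\big(e^{(-1+i)\tau}+e^{-\pi}\big).$$
Then $\zeta(0)=1-\alpha c$, $\zeta(\pi)=1$, and
$$\langle\zeta'(\tau)-\zeta'(\sigma),\zeta(\tau)-\zeta(\sigma)\rangle=-|\zeta(\tau)-\zeta(\sigma)|^2\le-\ell^2e^{-2\pi}(\tau-\sigma)^2 .\tag{8}$$
The function $g=c\langle\zeta,\zeta'\rangle$ satisfies $g(\pi)=-c\ell e^{-\pi}<0$. Fix $0<\tau_1<\tau_2<\pi$ and $\delta,K>0$ such that
$$g\le-2\delta\ \text{ on }[\tau_1,\pi],\qquad g\le K-2\delta\ \text{ on }[0,\pi].\tag{9}$$

*Step 2. A small loop in $E$.* Let $D$ be the derivative in (V) minus $cI$. The skew form $[a,b]=\langle Da,b\rangle-\langle Db,a\rangle$ is nonzero, so its kernel has codimension at least two in $E$. Choose $b\in E$ outside this kernel with $\langle d,b\rangle=0$. The affine hyperplane $\langle d,\cdot\rangle=-1$ spans $E$, so it contains a vector $a$ with $[a,b]\ne0$. Rescale $b$ so that $[a,b]=2$.

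Let $e(s)=-a\cos s+b\sin s$ and $f_1(s)=\langle Da,e(s)\rangle$. Expanding the product gives
$$\langle De(s),e'(s)\rangle=-1+f_2'(s),$$
where $f_2$ is a linear combination of $\cos2s$ and $\sin2s$. For small $\varepsilon>0$, define
$$p_1(s)=\varepsilon e(s)+\varepsilon^2f_1(s)a,\qquad p_2(s)=\varepsilon^2\big(f_2(s)-\cos2s\big)a,$$
$$p_0=x_0-x_1-p_1(0)-p_2(0).$$
For $j=1,2$, the curve $p_j$ is a combination of $\cos js$ and $\sin js$, with two coefficient vectors of norm $O(\varepsilon^j)$.

*Step 3. Lifting to orthogonal circles.* Apply Lemma 2.5 to $p_0$ and the four coefficient vectors. Prescribe the squared norm $2\|p_0\|^2+1$ for $p_0$, and $\alpha\varepsilon^j$ for the coefficients of $p_j$. The hypothesis of that lemma holds for small $\varepsilon$. We obtain $w_0$ and
$$w_j(s)=A_j\cos js+B_j\sin js,\qquad j=1,2,$$
in $H\oplus\mathbb R^5$, with $H$-components $p_0$ and $p_j(s)$. The vectors $w_0,A_1,B_1,A_2,B_2$ are mutually orthogonal, and $\|A_j\|^2=\|B_j\|^2=\alpha\varepsilon^j$.

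For $0\le\rho\le1$, put
$$W(\rho,s)=w_0+\rho w_1(s)+\rho^2w_2(s).$$
Then $W(1,0)=(-\alpha F(x_1),y)$ for some $y\in\mathbb R^5$. The point $\xi=(x_1,-y/(\alpha c))$ therefore satisfies
$$W(1,0)=-\alpha G(\xi).\tag{10}$$

*Step 4. Uniformly in $\rho\in[0,1]$ and $s\in\mathbb R$, as $\varepsilon\to0$,*
$$\langle G(\xi+W),\partial_sW\rangle=-\rho^2\varepsilon^2+o(\varepsilon^2).\tag{11}$$
To see this, write the $H$-component of $\xi+W$ as $x_0+v$. Then $v\in E$ and
$$v=\varepsilon(a+\rho e(s))+O(\varepsilon^2),\qquad\partial_sv=\rho p_1'+\rho^2p_2'=\rho\varepsilon e'(s)+O(\varepsilon^2).$$
Moreover, $G(\xi+W)=G(\xi)+cW+(\Psi,0)$, where
$$\Psi=F(x_0+v)-F(x_1)-c(x_0+v-x_1),\qquad P_E\Psi=d+Dv+o(\varepsilon).$$
The norm of $W$ does not depend on $s$, so $\langle W,\partial_sW\rangle=0$. By (10) and Step 2, the other contributions are
$$\begin{aligned}\langle G(\xi),\partial_sW\rangle&=\rho\varepsilon\sin s+2\rho^2\varepsilon^2\sin2s,\\ \langle d,\partial_sv\rangle&=-\rho\varepsilon\sin s-\rho\varepsilon^2f_1'-\rho^2\varepsilon^2(f_2'+2\sin2s),\\ \langle Dv,\partial_sv\rangle&=\rho\varepsilon^2f_1'+\rho^2\varepsilon^2(-1+f_2')+O(\varepsilon^3).\end{aligned}$$
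Adding them proves (11). Now fix $\varepsilon$ so small that the error in (11) is at most $\delta\varepsilon^2/K$.

*Step 5. The arc.* Choose smooth nonincreasing functions $\rho,\chi:[0,\pi]\to[0,1]$ such that $\rho=1$ on $[0,\tau_1]$, $\rho=0$ on $[\tau_2,\pi]$, $\chi=1$ on $[0,\tau_2]$, and $\chi(\pi)=0$. For $R>0$, put $\Omega=KR^2/\varepsilon^2$ and
$$X(\tau)=\Big(\xi+\chi(\tau)w_0+\rho(\tau)w_1(\Omega\tau)+\rho(\tau)^2w_2(\Omega\tau),\ R\zeta(\tau)\Big).$$
Its endpoints are $X(\pi)=(\xi,R)$ and $X(0)=(\xi+W(1,0),(1-\alpha c)R)$. So (5) follows from (10).

Consider the left side of (6). The spiral contributes $R^2g(\tau)$. The terms containing $\rho'$ or $\chi'$ are bounded independently of $R$. The terms containing the factor $\Omega$ vanish on $[\tau_2,\pi]$, and by (11) their sum is at most $R^2(-K\rho^2+\delta)$ on $[0,\tau_2]$. By (9), the total is at most $-\delta R^2+O(1)$. This proves (6) for large $R$.

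For (7), consider a planar curve $Z(\tau)=r(\tau)e^{i\nu\tau}$, where $r\ge0$ is smooth and nonincreasing. Apply $\frac12(\partial_\tau+\partial_\sigma)$ to the identity
$$|Z(\tau)-Z(\sigma)|^2=(r(\tau)-r(\sigma))^2+2r(\tau)r(\sigma)\big(1-\cos\nu(\tau-\sigma)\big).$$
The last term gives a nonpositive contribution. Hence
$$\langle Z'(\tau)-Z'(\sigma),Z(\tau)-Z(\sigma)\rangle\le\|r'\|_\infty\|r''\|_\infty(\tau-\sigma)^2,$$
whatever the frequency $\nu$. Up to a translation, the first component of $X$ is an orthogonal sum of three such curves, with radii independent of $R$. By (8), the left side of (7) is therefore at most
$$(C_0-R^2\ell^2e^{-2\pi})(\tau-\sigma)^2,$$
with $C_0$ independent of $R$. This proves (7) for large $R$. □

**Proof of Theorem 3.2.** If $F$ is a gradient, so is $F\oplus cI$. Thus (a) implies (b) by Theorem 3.1, and (b) clearly implies (c).

Suppose that $F$ is not a gradient, and let $0<\alpha<\eta/\kappa^2$. Take $E,x_0,x_1$ from Lemma 2.6. Since $P_EF(x_1)\ne0$, the vector $d$ of Lemma 3.3 vanishes for at most one $c$. Lemmas 3.3 and 3.2 give the asserted false cycles.

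Finally, $\eta<\kappa$, because $\eta=\kappa$ would make $F-\eta I$ constant. So for every small $\alpha$, at least one of the two operators in (c) has a false cycle with steps at most $\alpha$. By Lemma 3.1, they cannot both be reliable. □

**Proof of Theorem 3.3.** Let $M$ be the derivative at $z$. It is $\eta$-strongly monotone, and $\|M\|\le\kappa$. Fix $0<\alpha<\eta/\kappa^2$.

*Step 1. Seven extra variables inside $H$.* Choose a two-dimensional subspace $E$ for which $M_E=P_EM|_E$ is nonsymmetric. The space $(E+ME+M^*E)^\perp$ has dimension at least 25. It therefore contains a 13-dimensional subspace on which the skew form $\langle(M-M^*)x,y\rangle$ vanishes. The compression of $M$ to that subspace is symmetric. Let $e_1,\dots,e_{13}$ be orthonormal eigenvectors of the compression, with eigenvalues $\nu_1\le\dots\le\nu_{13}$.

We now take a spherical section of an ellipsoid in the classical way. Put $c=\nu_7$ and $y_7=e_7$. For $i\le6$, choose a unit vector $y_i\in\operatorname{span}\{e_i,e_{14-i}\}$ with $\langle My_i,y_i\rangle=c$. Let $Y$ be the span of $y_1,\dots,y_7$. The compression of $M$ to $E\oplus Y$ is then $Q=M_E\oplus cI$.

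*Step 2. An arc for $M$.* For the operator $M_E$ on $E$, the vector in Lemma 3.3 is $d=\alpha(cI-M_E)M_Ex_1$. It is nonzero for a suitable $x_1$, because $M_E$ is invertible and differs from $cI$. Thus $Q$ has an $\alpha$-arc $X$ in $E\oplus Y$.

Choose $p\in H$ with $M(p+X(\pi))=QX(\pi)$. The projection of $M(p+X(\tau))$ onto $E\oplus Y$ is then $QX(\tau)$. Hence $p+X$ is an $\alpha$-arc for $M$. By Lemma 3.2, $M$ has a false cycle $(t_n,\alpha_n)$ with $\alpha_n\le\alpha$.

*Step 3. Passing to $F$.* For each $n$, $F(z+rt_n)/r\to Mt_n$ as $r\downarrow0$. The inequalities (4) are strict and finite in number. So $(z+rt_n,\alpha_n)$ is a false cycle for $F$ when $r$ is small. The assertion about affine operators now follows from Lemma 3.1 and Theorem 3.1. □

The next result shows that some restriction on the dimension is necessary in Theorem 3.3.

**Proposition 3.1.** For all sufficiently small $\phi>0$, the operator $F(x)=e^{i\phi}x$ on $\mathbb C=\mathbb R^2$ is reliable, with $\bar\alpha=1/2$.

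**Proof.** Put $r=(\cos\phi-\sin\phi)^{-1}=1+O(\phi)$. Then $|1-\alpha e^{i\phi}|\le1-\alpha/r$ for $0<\alpha\le1/2$. If $T0=0$, it follows that $u_n\to0=u^*$. Otherwise, after a rotation and a dilation, we may assume that $T1=1$ and $T0\ne0$. We suppose that (A) holds and derive a contradiction.

*Step 1. A limit orbit.* We have $|u_{n+1}-1|\le(1-\alpha_{n+1}/r)|u_n-1|+\alpha_{n+1}$, so $\limsup|u_n-1|\le r$. Passing to a termwise limit of shifts of the orbit and its steps, we may assume for all $n$ that
$$q_n\le0,\qquad|t_n-1|\le|u_n-1|\le r .$$
The first inequality gives $|t_n|\cos\phi\le|u_n|$. Since $T0\ne0$, the points $u_n$ stay away from $0$. So do the points $t_n$, because $|u_{n+1}|\le|t_n|$.

*Step 2. The orbit winds clockwise.* For $w=u_n/t_n$, the inequality $q_n\le0$ reads
$$\operatorname{Re}\big(e^{-i\phi}(w-1)\big)\ge0.\tag{12}$$
Thus $|\arg w-\phi|<\pi/2$. Convexity of $-\log\cos$ gives
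$$\log|w|\ge\log\cos\phi-\log\cos(\arg w-\phi)\ge-\tan\phi\,\arg w .$$
Assign real arguments to $u_0,t_0,u_1,t_1,\dots$ so that consecutive ones differ by less than $2\pi/3$, and put $V(x)=\log|x|+\tan\phi\,\arg x$. Then $V(t_n)\le V(u_n)$. A descent step of size $\alpha$ lowers $V$ by at least $\alpha/2$ and lowers the argument by at most $2\alpha\phi$. Hence $V\to-\infty$. As $\log|x|$ is bounded along the orbit, the arguments tend to $-\infty$.

*Step 3. Eventually all terms have modulus less than $1/4$.* For large $j$, let $x$ be the first term with argument at most $-2\pi j-2\pi/3$. Then $\operatorname{Re}x\le-|x|/2$, so $|x|\le2(r-1)$. Up to the corresponding term for $j+1$, all arguments exceed $\arg x-3\pi$. Since $V$ is nonincreasing, the moduli in between are at most $2(r-1)e^{3\pi\tan\phi}=O(\phi)$.

*Step 4. A sector that $T$ cannot cross clockwise.* Let $I_j=[-\pi/3,-\pi/6]-2\pi j$. Suppose that $n$ is large, $\arg t_n<\arg u_n$, and $[\arg t_n,\arg u_n]$ meets some $I_j$. By (12), $\arg w<\arg(w-1)\le\pi/2+\phi$. So $u_n-t_n=t_n(w-1)$ has an argument in $[-\pi/3,\pi/3+\phi]$, and $\operatorname{Re}(u_n-t_n)\ge|u_n-t_n|/3$. Consequently,
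$$|t_n-1|^2-|u_n-1|^2\ge\big(\tfrac23-|u_n|-|t_n|\big)|u_n-t_n|>0 .$$
This contradicts the nonexpansiveness of $T$.

For all large $j$, the interval $I_j$ is therefore covered by descent steps. When the argument first falls below $-2\pi J$, Step 2 shows that $V\le-\pi J/(24\phi)+O(1)$. At that moment, also $V\ge-2\pi J\tan\phi-O(1)$. These bounds are incompatible as $J\to\infty$ if $48\phi\tan\phi<1$. □

We finally return to vanishing steps.

**Theorem 3.4.** Let $\kappa>\eta>0$. On some finite-dimensional space there are an affine $F$ with these constants, a linear isometry $T$, and steps $\alpha_n\in(0,1/\kappa]$ satisfying (L1) and (L2), with the following property. For every $u_0$, one has $\limsup q_n<0$, but $u_n\not\to u^*$.

**Proof.** By scaling, assume that $\eta=1$. Put $\omega=\sqrt{\kappa^2-1}$, $\lambda=1-i\omega$ and $r=1-e^{-8/\omega}/4$. On $\mathbb C^m$, define
$$x(s)_k=\frac{r^{k/2}}ke^{iks},\qquad F(u)=\lambda(u-x(0))-x'(0).$$

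*Step 1. For large $m$, $\langle F(x(s)),x'(s)\rangle<0$ for all $s$.* This inner product equals
$$\sum_{k=1}^m\frac{r^k}k\big[-\omega(1-\cos ks)+\sin ks-k\cos ks\big].$$
Put $y=|1-re^{is}|/(1-r)\ge1$. As $m\to\infty$, the sum converges uniformly to
$$-\omega\log y-\arg(1-re^{is})+1-\operatorname{Re}\frac1{1-re^{is}}\ \le\ \frac\pi2+1-\omega\log y-\frac1{(1-r)y^2}.$$
By the choice of $r$, one of the last two subtracted terms is at least $4$. The limit is therefore less than $-1$.

Fix such an $m$. Choose a small $h>0$, with $h/\pi$ irrational, such that
$$\max_s\langle F(x(s+h)),x(s+h)-x(s)\rangle<0.\tag{13}$$
Let $(Tu)_k=e^{ikh}u_k$. Then $Tx(s)=x(s+h)$ and $u^*=0$.

*Step 2. The steps.* Put $\varepsilon=1/(2\kappa^2)$, $s_0=0$ and $s_{n+1}=s_n+h+\beta_{n+1}$, where $\beta_{n+1}=0$ except at selected indices. The $j$th selected index is the first $n$, after the preceding selected index, with $\operatorname{dist}(s_n+h,2\pi\mathbb Z)<1/j$. There we set $\beta_{n+1}=\varepsilon/j$. Such an index exists because $h/\pi$ is irrational. The steps $\alpha_n=\beta_n+\varepsilon2^{-n}$ satisfy (L1), (L2) and $0<\alpha_n\le1/\kappa^2$.

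*Step 3. The orbit follows the curve.* Since $F(x(0))=-x'(0)$, the choice of the selected indices gives
$$\|x(s_n+h)-\alpha_{n+1}F(x(s_n+h))-x(s_{n+1})\|\le o(\alpha_{n+1})+O(2^{-n}).$$
Also $|1-\alpha_n\lambda|\le1-\alpha_n/2$. Therefore
$$\|u_{n+1}-x(s_{n+1})\|\le(1-\alpha_{n+1}/2)\|u_n-x(s_n)\|+o(\alpha_{n+1})+O(2^{-n}).$$
By Lemma 2.1, $u_n-x(s_n)\to0$. Hence $\|u_n\|\to\|x(0)\|>0$, while (13) gives $\limsup q_n<0$. □

**Remark 3.4.** We do not claim that the numbers 7 and 31 are optimal. Theorems 3.2 and 3.3 concern steps bounded away from zero. For vanishing steps, Theorem 3.4 gives counterexamples but does not characterize the operators for which (A\*) suffices.

## 4. Applications to Constrained Generalized Pseudoinverse

Let $K\subset H$ be closed and convex, let $A\ne0$ be a bounded linear operator on $H$, and let $b\in H$. Assume that the set $S_b$ of minimizers of $\|Ax-b\|$ over $K$ is nonempty. Let $\theta'$ be $\eta$-strongly monotone and $\kappa$-Lipschitzian. The constrained generalized pseudoinverse $\hat A_{K,\theta}(b)$ is the minimizer of $\theta$ over $S_b$ (Refs. 1, 3, 7). It solves $\mathrm{VI}(\theta',S_b)$, so Theorem 3.1 applies. Fix $0<\gamma\le2/\|A\|^2$.

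**Theorem 4.1.** Let $Tx=P_K(x-\gamma A^*(Ax-b))$, and let the steps satisfy (i) or (ii) of Theorem 3.1. Then the sequence $u_{n+1}=Tu_n-\alpha_{n+1}\theta'(Tu_n)$ converges in norm to $\hat A_{K,\theta}(b)$ if and only if
$$\limsup_n\langle\theta'(Tu_n),Tu_n-u_n\rangle\le0 .$$

**Proof.** Since $\|I-\gamma A^*A\|\le1$, the mapping $T$ is nonexpansive. The optimality condition for $S_b$ says that $\operatorname{Fix}(T)=S_b$. Apply Theorem 3.1 with $N=1$. □

Because Theorem 3.1 needs no condition on products of the mappings, a split constraint may also be handled by reflections.

**Theorem 4.2.** Let $K=K_1\cap\dots\cap K_{N-1}$, with each $K_i$ closed and convex, and let $b\in A(K)$. Put
$$T_i=I+\nu_i(P_{K_i}-I)\quad(0<\nu_i\le2,\ i<N),\qquad T_Nx=x-\gamma A^*(Ax-b).$$
Let the steps satisfy (i) or (ii) of Theorem 3.1. Then the sequence (1), with $F=\theta'$, converges in norm to $\hat A_{K,\theta}(b)$ if and only if (A\*) holds.

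**Proof.** All the $T_i$ are nonexpansive, and $\operatorname{Fix}(T_i)=K_i$ for $i<N$. Since $b$ lies in the range of $A$, we have $\operatorname{Fix}(T_N)=\{x:Ax=b\}$. The common fixed point set is thus $S_b$, and Theorem 3.1 gives the assertion. □
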